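\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Proof}{\noindent Proof. }
\newcommand{\QED}{\hfill QED\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Rounding Loss and Inapproximability \\
of Integer Weights of Weighted Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a monotone weighted simple game with $n$ players, none of them null,
given by the list of its $M$ minimal winning and maximal losing coalitions.
The task is to find an integer-weight representation of least cost, where the
cost is the total weight, the largest weight or the quota.
Kawana and Matsui (2021) showed that rounding a solution of the linear
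relaxation loses a factor of at most $0.586n+O(1)$.
We determine how much has to be lost.

For $n^{27}\le M\le 2^n$, the largest integrality gap among games with at most
$n$ players and at most $M$ listed coalitions is $\Theta(\sqrt{n\log M})$.
A deterministic polynomial-time algorithm attains the upper bound.
With no restriction on $M$ the largest gap is $\Theta(n)$, so the linear factor
of Kawana and Matsui has the best possible order.

We also show that, for every fixed $\varepsilon>0$, it is NP-hard to approximate
the least cost within a factor of $n^{1/2-\varepsilon}$.
This holds even when $M\le n^{27}$, where rounding achieves the ratio
$O(\sqrt{n\log n})$.
\end{abstract}

\section{Introduction}

Let $G=(N,{\cal W})$ be a simple game with $n=|N|$ players and family ${\cal W}$
of winning coalitions. All games in this paper are monotone, have
$\emptyset\notin{\cal W}\ni N$, and have no null players.
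We write $w(S)=\sum_{i\in S}w_i$. A {\em fractional representation} of $G$ is a
pair $(q;w)\in\Real\times\Real^N$ such that
\begin{equation}\label{rep}
 w(S)\ge q\quad(S\in{\cal W}),\qquad w(S)\le q-1\quad(S\notin{\cal W}).
\end{equation}
The game is {\em weighted} if such a pair exists, and the pair is an
{\em integer-weight representation} if its entries are integers.
The inequalities~(\ref{rep}) imply $q\ge1$ and $w_i\ge1$. Once these bounds are
imposed, (\ref{rep}) is needed only for the minimal winning and the maximal
losing coalitions. We denote the total number of those coalitions by $M$.

Fix one of the three {\em costs} $\sum_i w_i$, $\max_i w_i$ and $q$; our results
hold for each of them. Let $\opt(G)$ and $\lp(G)$ be the least costs of an
integer-weight and of a fractional representation, and put
$\gap(G)=\opt(G)/\lp(G)$.

The largest value of $\opt(G)$ over all $n$-player games is $n^{(1/2+o(1))n}$.
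Upper bounds by determinants are due to Muroga~\cite{Muroga} and to Kawana and
Matsui~\cite{KM}, and lower bounds to H{\aa}stad~\cite{Hastad94} and to Alon and
V\~u~\cite{AV}. Han~\cite{Han} recently settled the corresponding question for
trading transforms.

Much less is known about finding small weights for a given game.
Peled and Simeone~\cite{PS} showed that the maximal losing coalitions of a
weighted game can be listed in polynomial time from the minimal winning ones.
Thus $\lp(G)$ can be computed efficiently from that input, and it is the usual
lower bound for $\opt(G)$~\cite{FK}. For small games the bound is excellent.
In the enumeration of Kurz~\cite{Kurz}, linear programming gave integer weights
for all games with at most seven players, and for all but $280$ of the
$2{,}730{,}164$ games with eight. For general $n$, Kawana and Matsui~\cite{KM}
proved by a rounding argument that
\begin{equation}\label{KMbound}
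 \gap(G)\le(2-\sqrt2)n+(\sqrt2-1).
\end{equation}
We know of no published lower bound on the gap that grows with $n$.
H{\aa}stad~\cite{Hastad25} studied a different input model, in which arbitrary
given weights are to be replaced by weights of $O(n^2)$ bits.

In Section~\ref{rounding}, we observe that standard randomized rounding gives a
polynomial-time algorithm with ratio $\sqrt{2n\ln 2M}+2$. The main results of
the paper say that this simple method is essentially the best one.

In Section~\ref{embedding}, we show that a sparse linear system with a
polynomially bounded real solution can be built into a weighted game. The game
has linearly many players and a controlled value of $M$, and its cheap
integer-weight representations yield approximate integer solutions of the system.

In Section~\ref{gapsec}, we deduce that the largest gap is
$\Theta(\sqrt{n\log M})$ whenever $n^{27}\le M\le2^n$. In particular, no method
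can improve~(\ref{KMbound}) by more than a constant factor.

In Section~\ref{hardness}, we prove that it is NP-hard to approximate $\opt(G)$
within $n^{1/2-\varepsilon}$, even when the coalitions are listed and
$M\le n^{27}$. On these instances, $1/2$ is therefore the exact exponent of
polynomial-time approximability, unless $\mathrm{P}=\mathrm{NP}$.
The reduction borrows three ideas. The use of a Hadamard matrix to detect many
small errors follows the hardness proof for discrepancy in~\cite{CNN}.
The encoding of a formula by power sums, with decoding by valuations, comes from
the proof of polynomial-factor hardness of the closest vector
problem~\cite{OpenAI}. The protection of a linear system by low-degree extensions
comes from probabilistically checkable proofs~\cite{BFLS}. We prove the versions
of the last two that we need (Lemmas~\ref{algebra} and~\ref{robust}), and claim
no priority for these lemmas.

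\section{Rounding Method}\label{rounding}

The following theorem is an application of Raghavan's method~\cite{Raghavan}.

\begin{theorem}\label{upper}
Suppose that we are given the minimal winning and maximal losing coalitions of a
game, and a rational fractional representation $(q;w)$. In deterministic
polynomial time we can find an integer-weight representation that is
componentwise at most $(\sqrt{2n\ln 2M}+2)\,(q;w)$.
\end{theorem}

\Proof
Put $\lambda=\lceil\sqrt{2n\ln2M}\,\rceil\ge2$ and $\gamma=2\lambda/n$.
Round the numbers $\lambda w_i$ independently to adjacent integers $W_i$,
preserving their expectations. For a listed coalition $S$, let
$D_S=\lambda w(S)-W(S)$ if $S$ wins, and $D_S=W(S)-\lambda w(S)$ if $S$ loses.
By Hoeffding's lemma, the expectation of
\[
 \Psi=\sum_S\exp\bigl(\gamma(D_S-\lambda/2)\bigr)
\]
is at most $M\exp(\gamma^2n/8-\gamma\lambda/2)=M\exp(-\lambda^2/2n)\le1/2$.
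Each conditional expectation of $\Psi$ is a sum of $M$ products, and can be
computed within $1/(5n)$ in polynomial time. Fixing the $W_i$ one at a time, we
reach a vector with $\Psi<1$. Then $D_S<\lambda/2$ for every listed $S$.
Hence $W$ represents the game with quota
$\lfloor\lambda(q-1/2)\rfloor+1\le\lambda q$, and
$1\le W_i\le(\lambda+1)w_i$.
\QED

\section{Weighted Simple Games from Linear Systems}\label{embedding}

A {\em sparse system of size $s$} has the form
\[
 Az=r,\qquad z_j\ge0\quad(j\in J).
\]
Here $A$ is a matrix with entries $0,\pm1$, with $s$ columns, at most $s$ rows,
and at most three non-zero entries in each row and column. The vector $r$ is a
0--1 vector, and $J$ is a set of columns. A solution is {\em bounded} if
$|z_j|\le s^2$ for all $j$. All implied constants in this section are absolute.

\begin{theorem}\label{embed}
Let a sparse system of sufficiently large size $s$ have a bounded real solution,
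and let $k$ be an integer with $1\le k\le s$. Then there is a weighted game $G$
with $s\le n=O(s)$ and $M\le2^ks^{26}$ that has the following properties.
\begin{description}
\item[(c1)] If the system has a bounded integer solution, then $\gap(G)=O(1)$.
\item[(c2)] There are an integer $y\ge1$ and a vector $Z\in\Int^s$ such that
\[
 y=O(\gap(G)),\qquad \|AZ-yr\|_1=O\bigl(y\sqrt{s/k}\bigr),\qquad
 Z_j\ge-O(y)\quad(j\in J).
\]
\end{description}
For $k=1$, the minimal winning and maximal losing coalitions of $G$ can be listed
in polynomial time.
\end{theorem}

The proof occupies the rest of this section. Each unknown will be an alternating
sum of four weights. A small number of further players will test many
combinations of the equations, and a binary counter will measure the results.

\paragraph{Preparing the system.}
For each unknown $z_j$, introduce an unknown $\bar z_j$ and the equation
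$z_j+\bar z_j=0$, and replace each term $-z_j$ by $\bar z_j$. The $\ell_1$ norm of
the old residual is at most three times that of the new one. It therefore
suffices to prove (c2) for the new system, whose matrix we again call $A$.
This is a 0--1 matrix with $2s$ columns and at most $2s$ rows $A_i$.
Put $\ell_j=0$ for $j\in J$, and $\ell_j=-s^2$ for all other columns.

Each row shares a column with at most nine others. We can thus divide the rows
into {\em classes} $1,\dots,10$ so that rows of the same class have disjoint
supports. Independently, we divide the rows into {\em groups} $E_1,\dots,E_k$ of
size at most $3s/k$.

We need a family ${\cal T}$ of $O(s)$ sets of rows, containing $\emptyset$, such
that every real vector $e$ indexed by the rows satisfies
\begin{equation}\label{test}
 \|e\|_1=O\bigl(\sqrt{s/k}\bigr)\cdot
 \max_{I\in{\cal T}}\sum_{g=1}^k|e(I\cap E_g)|.
\end{equation}
It is known~\cite{Schechtman} that for every $d$ there are $O(d)$ vectors
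$\xi\in\{\pm1\}^d$ over which the average of $|\xi^\top v|$ is $\Omega(\|v\|_2)$
for all $v\in\Real^d$. Let ${\cal T}$ consist of the sets $\{i:\xi_i=1\}$, the
empty set and the set of all rows. Apply the inequality to the restriction of $e$
to each group, and sum over the groups. The Cauchy--Schwarz inequality then
gives~(\ref{test}). For $k=1$ we use the rows $\xi$ of a Sylvester--Hadamard
matrix instead. They are explicit and satisfy
$\max_\xi|\xi^\top e|\ge\|e\|_2$.

\paragraph{The players.}
Let $h$ be the least integer with $H:=2^h-1\ge s^4$, and fix a bounded real
solution $z$. Each player will have a {\em value}, which is $0$ unless we state
otherwise. We denote the vector of values by $a^z$.

The {\em inner players} lie in blocks, which are ordered as in the list below.
Each selector or switch $b$ has a class in $\{0,\dots,10\}$ and a vector
$v(b)\in\{0,1\}^{2s}$.
\begin{enumerate}
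\item There is one block of {\em selectors}. For each class $\kappa\ge1$ and each
$I\in{\cal T}$, it contains a player $(\kappa,I)$ whose vector is the sum of the
rows of class $\kappa$ in $I$. In class $0$, it contains a player $(0,\emptyset)$
with vector $0$. It also contains, for each column $j$, a player $(0,j)$ of class
$0$ with the $j$th unit vector and value $1-\ell_j$.
\item There are $k$ blocks of {\em switches}. Block $g$ contains an {\em off}
player with vector $0$ for each class. For each class $\kappa\ge1$, it contains
an {\em on} player whose vector is the sum of the rows of class $\kappa$ in
$E_g$. The first switch block also contains an on player of class $0$, with the
all-one vector and value $H$.
\item For each column $j$, there is a block of four players $(j,\sigma,\tau)$
with $\sigma,\tau\in\{0,1\}$. The player $(j,1,1)$ has value $z_j$.
\end{enumerate}
The remaining players form the {\em counter}. It consists of one player of value
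$1$ and three identical sets $K_1,K_2,K_3$. Each $K_c$ has {\em low} players of
values $1,2,4,\dots,2^{h-1}$ and {\em high} players of values
$2^{h+4},2^{h+5},\dots,2^{2h-1}$. Let $T$ be one more than the total value of
$K_c$, so that $T=\Theta(H^2)$. The counter has total value less than $3T$, and
the values of the inner players have $\ell_1$ norm at most $2H$.
Clearly $s\le n=O(s)$.

\paragraph{The winning rule.}
We examine a set $S$ of inner players block by block. We {\em accept} $S$ if it
has at least two players in the current block, and {\em reject} it if it has
none. If it has exactly one player in a block after the first, we make one more
comparison.
\begin{itemize}
\item In a switch block, we compare the class of the switch with the class of
the selector in $S$.
\item In the block of column $j$, where $S$ contains $(j,\sigma,\tau)$, we
compare $2\sigma+\tau$ with $2\sigma_j+\tau_j$. Here $(\sigma_j)$ is the vector
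of the selector in $S$, and $(\tau_j)$ is the sum of the vectors of the switches
in $S$. Both are 0--1 vectors, because the classes agree.
\end{itemize}
We accept if the first number is larger, reject if it is smaller, and continue if
they are equal. A set that is never accepted or rejected is a {\em selection}.
A selection is determined by its selector and by the set $U$ of switch blocks in
which it is on. Hence there are $O(2^ks)$ selections. Let $S_\kappa$ denote the
selection with selector $(\kappa,\emptyset)$ and $U=\emptyset$.

A {\em separator} is a number $\theta$ together with a weight vector $\Theta$ on
the inner players such that $\Theta(S)-\theta$ is zero on selections, at least
$4T$ on accepted sets, and at most $-4T$ on rejected sets. Each comparison above
is the sign of an integer affine function of the characteristic vector of $S$.
Adding these functions with rapidly decreasing positive multipliers gives a
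separator. Its weights are as large as we wish, since each player first occurs,
with coefficient $+1$, in the count of its own block.

We define $G$ by the pair
\begin{equation}\label{game}
 (\theta+T;\ \Theta+a^z),
\end{equation}
where $\Theta$ is extended by zero on the counter.

\begin{lemma}\label{defined}
For every separator and every bounded real solution $z$, the pair~(\ref{game}) is
a fractional representation of one and the same game $G$. This game is monotone,
has no null players, and has $M\le2^ks^{26}$.
\end{lemma}

\Proof
A coalition whose inner part is accepted wins. A coalition whose inner part is
rejected falls short of the quota by more than $1$. If the inner part is a
selection, the coalition wins exactly when its value is at least $T$.

A selection with selector $(\kappa,I)$, where $\kappa\ge1$, has value
\begin{equation}\label{product}
 \sum_jz_j\sigma_j\tau_j=\sum_iA_iz=\sum_ir_i .
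\end{equation}
Here $i$ runs over the rows of class $\kappa$ in $I\cap\bigcup_{g\in U}E_g$, and
the first equality holds because rows of one class have disjoint supports.
The selections of class $0$ have values $0$, $1-\ell_j$, $H$ and
$H+1+z_j-\ell_j$. We call those of the last kind {\em special}, and all other
selections {\em ordinary}.

An ordinary selection $S$ has an integer value $\pi(S)\in[0,H]$ that does not
depend on $z$. A special selection has value in $[H+1,2H]$. A coalition with a
special inner part therefore wins if its high players have at least the total
value of the high players of $K_3$. Otherwise its value is at most
$T+4H-2^{h+4}\le T-1$. This proves the first statement.

The game is monotone because the weights can be taken positive. Each inner player
lies in a selection, and is pivotal in the union of that selection and the
counter. Each counter player lies in a coalition of value $T$ with inner part
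$S_0$. So there are no null players.

The counter has at most $6h$ players. Hence $O(2^ks^{25})$ coalitions have a
selection as their inner part. Any other coalition is decided at some block, and
agrees with a selection on the earlier blocks. If it is minimal winning, it has
at most two players in that block and no later inner or counter players.
If it is maximal losing, it has at most one player in that block and all later
inner and counter players. There are $O(2^ks^4)$ such coalitions.
\QED

The outcome of a coalition can be found from this proof without knowing $z$.
For $k=1$ we can thus enumerate the candidates and test them for minimality or
maximality in polynomial time.

\paragraph{Reading a representation.}
The next lemma shows that every representation uses the counter as an accurate
scale with some unit $y$.

\begin{lemma}\label{counter}
For every fractional representation $(Q;W)$ of $G$ there is a real number
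$y\ge1/2$ with the following properties.
\begin{description}
\item[(i)] $W(S)-W(S_0)=y\pi(S)+O(y)$ for every ordinary selection $S$.
\item[(ii)] $W(S)-W(S_0)\ge yH$ for every special selection $S$.
\item[(iii)] $W(S)-W(S_0)\ge\Omega(Ty)$ if $S$ is accepted, and
$W(S_0)-W(S)\ge\Omega(Ty)$ if $S$ is rejected.
\item[(iv)] The cost of $(Q;W)$ is $\Omega(Ty)$.
\end{description}
\end{lemma}

\Proof
The four counter players of value $1$ are interchangeable in $G$. We may thus
assume that the one outside $K_1\cup K_2\cup K_3$ is the lightest of them under
$W$. Call it the {\em probe}, and let $t\ge1$ be its weight.
For $0\le u\le H$, let $\phi_c(u)$ be the weight of the set of low players of
$K_c$ that has value $u$. Let $Q_0$ be $Q$ minus the weight of the high players
of $K_3$.

A coalition of value $T$ whose inner part is a selection wins, and it loses when
the probe leaves it. Hence
\begin{equation}\label{window}
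 Q_0-t\le W(S)+\phi_1(u_1)+\phi_2(u_2)+\phi_3(u_3)\le Q_0
\end{equation}
whenever $S$ is ordinary and $u_1+u_2+u_3=H-\pi(S)$.
Taking $S=S_0$ gives $|\phi_1(u+u')-\phi_1(u)-\phi_2(u')|\le t$ for $u+u'\le H$.
Combining this with its case $u=0$, we get
\[
 |\phi_1(u+u')-\phi_1(u)-\phi_1(u')|\le2t .
\]
Put $y=\phi_1(H)/H$ and $\psi(u)=\phi_1(u)-yu$, and let $\mu$ be the maximum of
$|\psi(u)|$ over $u\le H/2$. Since $\psi(H)=0$, comparing $u$ with $H-u$ shows
that $|\psi|\le\mu+2t$ everywhere. Doubling a point at which $\mu$ is attained
gives $2\mu-2t\le\mu+2t$. Thus $|\psi|\le6t$.

Each player of $K_c$ weighs more than all players of $K_c$ of smaller value
together. To see this, take $S_0$, the probe and another set $K_{c'}$, and let
the player replace its counterpart in $K_{c'}$. This coalition wins, and it loses
if the smaller players of $K_c$ are used instead.

It follows that $\phi_1(H)\ge2^{h-1}t$, so $y\ge t/2$. Now (\ref{window})
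gives~(i). A special selection wins together with the high players of $K_3$.
Its weight is therefore at least $Q_0\ge W(S_0)+yH$, which is~(ii).

By (\ref{window}), $\phi_c(H)\ge yH-t$ for each $c$, and so
$W(K_c)\ge2^{h-4}\phi_c(H)=\Omega(Ty)$. We also have
\[
 W(S_0)+W(K_1)<Q\le W(S_0)+W(K_1)+t .
\]
An accepted set wins alone, and a rejected set loses even with the whole counter.
This gives~(iii). Finally, the heaviest player of $K_1$ weighs at least
$W(K_1)/2$, and $Q>W(K_1)$. This gives~(iv).
\QED

\noindent Proof of Theorem~\ref{embed}.
Let $(Q;W)$ be any fractional representation, take $y$ from Lemma~\ref{counter},
and put
\[
 Z_j=W_{(j,1,1)}-W_{(j,1,0)}-W_{(j,0,1)}+W_{(j,0,0)} .
\]
The weight of $(j,\sigma,\tau)$ is an affine function of $(\sigma,\tau)$ plus
$Z_j\sigma\tau$. Hence there are numbers $\widetilde W_b$ such that every
selection satisfies
\begin{equation}\label{decomp}
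 W(S)=\mathrm{const}+\sum_{b}\widetilde W_b+\sum_jZ_j\sigma_j\tau_j ,
\end{equation}
where $b$ runs over the selector and the switches of $S$.

Let $S$ be a selection of class $\kappa$. Let $S'$ be the selection with the same
selector and $U=\emptyset$, and let $S''$ be the selection with selector
$(\kappa,\emptyset)$ and the same $U$. By~(\ref{decomp}),
\[
 W(S)-W(S')-W(S'')+W(S_\kappa)=\sum_jZ_j\sigma_j\tau_j .
\]
For $\kappa\ge1$, property (i) now gives $\sum_i(A_iZ-yr_i)=O(y)$, with $i$
ranging as in~(\ref{product}). Take $U$ to consist first of the groups with
positive contribution, and then of those with negative contribution.
Applying (\ref{test}) to each class, we obtain
\begin{equation}\label{resid}
 \|AZ-yr\|_1=O\bigl(y\sqrt{s/k}\bigr).
\end{equation}
For a special selection, (i) and (ii) give
\begin{equation}\label{lower}
 Z_j\ge yH-y(1-\ell_j)-yH-O(y)=y\ell_j-O(y).
\end{equation}
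Each unknown occurs in an equation $z_j+\bar z_j=0$. So (\ref{resid}) and
(\ref{lower}) also imply $|Z_j|=O(s^2y)$.

Next we extract a separator from $W$. For a selector or switch $b$ of class
$\kappa$, let $S_b$ be the selection that uses $b$ and otherwise has the selector
and switches of $S_\kappa$. It is ordinary, and all its products
$\sigma_j\tau_j$ vanish. Define a vector $\rho(W)$ on the inner players by
\[
 \rho(W)_b=\begin{cases}
 W(S_b)-W(S_0)&\text{if $b$ is a selector},\\
 W(S_b)-W(S_\kappa)&\text{if $b$ is a switch of class $\kappa$},\\
 Z_j&\text{if $b=(j,1,1)$},\\
 0&\text{otherwise}.
 \end{cases}
\]
The map $\rho$ is linear, with integer coefficients of size $O(1)$.
By (\ref{decomp}), for an arbitrary weight vector $V$, the vector $V-\rho(V)$
gives weight $V(S_0)$ to every selection. Property (i) and the bound on $Z_j$
give $\|\rho(W)\|_1=O(sHy)$.

Let $C$ be a large constant. On the inner players, put $V=\lfloor CW/y\rfloor$
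and $\Theta=V-\rho(V)$, and let $\theta=V(S_0)$. Then
\[
 \|\Theta-CW/y\|_1=O(CsH+n^2)=o(T).
\]
By (iii), $(\theta,\Theta)$ is a separator, and its entries are integers.
With this separator, the representation~(\ref{game}) has cost at most $C/y$ times
the cost of $(Q;W)$, plus $O(T)$. By (iv), its cost is $O(1/y)$ times the cost of
$(Q;W)$.

To prove (c1), let $(Q;W)$ be an optimal fractional representation and let $z$ be
a bounded integer solution. Then (\ref{game}) is an integer-weight
representation, and its cost is $O(\lp(G))$ because $y\ge1/2$.

To prove (c2), let $(Q;W)$ be an optimal integer-weight representation. Then $Z$
is an integer vector and $\lp(G)=O(\opt(G)/y)$. Replace $y$ by a nearest positive
integer. This changes $y$ by a factor of at most $2$. It at most doubles each
residual in~(\ref{resid}), because $A_iZ$ is an integer and $r_i\in\{0,1\}$.
\QED

\section{Integrality Gap of the Linear Relaxation}\label{gapsec}

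We apply Theorem~\ref{embed} to a system whose solution stays far from the
integer vectors under every small integer scaling.

\begin{theorem}\label{gapthm}
Let $n$ be sufficiently large and let $n^{27}\le M\le2^n$. Among the weighted
games with at most $n$ players and at most $M$ minimal winning and maximal losing
coalitions in total, the largest value of $\gap(G)$ is $\Theta(\sqrt{n\log M})$.
In particular, the largest gap among all weighted games with at most $n$ players
is $\Theta(n)$.
\end{theorem}

\Proof
The upper bound is Theorem~\ref{upper}. For the lower bound, let $P$ be an odd
prime and consider the sparse system
\[
 z_j-z'_j=0,\qquad z_j+z'_j-z_{2j\bmod P}=\lfloor2j/P\rfloor
 \qquad(1\le j<P).
\]
It has size $s=2(P-1)$ and the bounded solution $z_j=z'_j=j/P$.
By Bertrand's postulate we can choose $P=\Theta(n)$ so that the games of
Theorem~\ref{embed} have at most $n$ players. Take
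$k=\min\{s,\lfloor\log_2(M/n^{26})\rfloor\}$. Then $k=\Theta(\log M)$ and
$2^ks^{26}\le M$.

Let $y$ and $Z$ be given by (c2), and put $D_j=Z_j-jy/P$. The number
$2D_j-D_{2j\bmod P}$ is the sum of the two residuals with index $j$.
Since doubling permutes the non-zero residues,
\[
 \sum_j|D_j|\le\sum_j|2D_j-D_{2j\bmod P}|=O\bigl(y\sqrt{s/k}\bigr).
\]
If $y<P$, then $jy$ also runs through the non-zero residues. As each $Z_j$ is an
integer, the left side is then at least $(P^2-1)/(4P)$, and so
$y=\Omega(\sqrt{sk})$. If $y\ge P$, the same bound follows from $k\le s$.
Hence $\gap(G)=\Omega(y)=\Omega(\sqrt{n\log M})$.
\QED

\section{Hardness of Approximation}\label{hardness}

In this section we reduce from 3-SAT. Lemma~\ref{algebra} turns a formula into a
linear system over a prime field. If the formula is unsatisfiable, every relevant
solution of that system has many non-zero entries. Lemma~\ref{robust} makes this
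conclusion survive the errors that (c2) allows.

Let $\Phi$ be a 3-CNF formula with variables $1,\dots,m$ and between $1$ and $m$
clauses, each on three distinct variables. Let $p\ge1000m^2$ be a prime and let
$\F=\F_p$. For each clause $C$ and each of the seven assignments $\beta$ of its
variables that satisfy it, introduce a table of unknowns $x^{C,\beta}(t,w)$,
indexed by $(t,w)\in\F^2$. Let $\eta$ be one more unknown. We impose the
following homogeneous linear conditions over $\F$.
\begin{description}
\item[(A1)] The table $\sum_\beta x^{C,\beta}$ does not depend on $C$, and
$\sum_{\beta,w}x^{C,\beta}(t,w)=\eta$ for all $C$ and $t$.
\item[(A2)] For all $C$ and $\beta$, each variable $i$ of $C$, and each integer
$0\le j<p/m$, the function
\[
 t\longmapsto\sum_wx^{C,\beta}(t,w)\,(w-\beta_i)^j
\]
is given by a polynomial in $\F[X]$ that has degree at most $jm$ and is divisible
by $(X-i)^j$.
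\end{description}

We need a nearly quadratic bound on the number of non-zero entries. It comes from
interpolation in the manner of Sudan~\cite{Sudan}, followed by a count of the
roots of one irreducible factor.

\begin{lemma}\label{algebra}
If $\Phi$ is satisfiable, then (A1) and (A2) have a 0--1 solution with $\eta=1$
in which exactly one entry $x^{C,\beta}(t,w)$ equals $1$ for each pair $(C,t)$.
If $\Phi$ is unsatisfiable, then every solution with $\eta\ne0$ has at least
$p^2/(2000m^5)$ non-zero table entries.
\end{lemma}

\Proof
Given a satisfying assignment, choose $f\in\F[X]$ of degree less than $m$ such
that $f(i)$ is the truth value of variable $i$. Put $x^{C,\beta}(t,w)=1$ if
$w=f(t)$ and $\beta$ agrees with the assignment, and put all other entries equal
to $0$. The polynomials in (A2) are then $(f-\beta_i)^j$ or $0$. This proves the
first statement.

Now take a solution with $\eta\ne0$ and fewer than $p^2/(2000m^5)$ non-zero
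entries. We construct a satisfying assignment. Put
\[
 D=\lfloor p/(30m^2)\rfloor,\qquad e=\lfloor p/(4m)\rfloor .
\]
In $\F[X,Y]$ we use the weighted degree in which $X$ has degree $1$ and $Y$ has
degree $m$. There are at least $D^2/(2m)\ge p^2/(2000m^5)$ monomials of weighted
degree at most $D$. So some non-zero polynomial $R$ of weighted degree at most
$D$ vanishes at every point $(t,w)$ where some table is non-zero. We may take $R$
squarefree.

By (A2), for $j<p/m$ the function $t\mapsto\sum_wx^{C,\beta}(t,w)w^j$ is given by
a unique polynomial of degree at most $jm$. Call it $\Lambda^{C,\beta}(Y^j)$, and
extend $\Lambda^{C,\beta}$ linearly over $\F(X)$. If $g\in\F[X,Y]$ has weighted
degree less than $p$, then $\Lambda^{C,\beta}(g)$ has the following properties.
\begin{itemize}
\item It is a polynomial whose degree is at most the weighted degree of $g$.
Its value at $t$ is $\sum_wx^{C,\beta}(t,w)g(t,w)$.
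\item It is divisible by $(X-i)^e$ if $i$ is a variable of $C$ and $g$ lies in
the ideal $(X-i,Y-\beta_i)^e$. To see this, expand $g$ in powers of $Y-\beta_i$
and use (A2).
\end{itemize}
The first property gives
\begin{equation}\label{kill}
 \Lambda^{C,\beta}(Y^jR)=0\qquad(0\le j\le p/(2m)).
\end{equation}

By (A1), $\Lambda=\sum_\beta\Lambda^{C,\beta}$ does not depend on $C$, and
$\Lambda(1)=\eta\ne0$. In view of~(\ref{kill}), $R$ must involve $Y$.
By partial fractions, $1$ is an $\F(X)$-linear combination of the polynomials
$Y^aR/R_1$, where $R_1$ is an irreducible factor of $R$ and $0\le a<\deg_YR_1$.
Fix $R_1$ and $a$ with $\Lambda(Y^aR/R_1)\ne0$, and put $d=\deg_YR_1$.
Note that $dm\le D$. For each clause $C$, fix an assignment $\beta=\beta(C)$ with
$\Lambda^{C,\beta}(Y^aR/R_1)\ne0$.

Let $\alpha_1,\dots,\alpha_d$ be the roots of $R_1$ in an algebraic closure of
$\F(X)$. For each variable $i$, fix a valuation $v_i$ on this closure that
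extends the order of vanishing at $X=i$. For a variable $i$ of a clause $C$, call
a root $\alpha$ {\em wrong at $(C,i)$} if $v_i(\alpha-\beta(C)_i)\le0$.
We claim that at most $2dD/e$ roots are wrong at $(C,i)$.

Write $\beta=\beta(C)$. By (\ref{kill}), the formula
$\lambda(g)=\Lambda^{C,\beta}(gR/R_1)$ defines a linear functional on the field
$\F(X)[Y]/(R_1)$, and it may be evaluated on any representative $g$ with
$\deg_Yg\le p/(2m)$. The functional is non-zero, so the bilinear form
$\lambda(gg')$ on this field is non-degenerate. Thus
\[
 \Delta=\det\bigl(\lambda(Y^{b+b'})\bigr)_{0\le b,b'<d}\ne0 .
\]
The entries of this matrix are polynomials of degree at most $2D$, and hence
$v_i(\Delta)\le2dD$.

For $c\in\F$, consider $g=Y-\beta_i-c(X-i)$. For each root $\alpha$, at most one
$c$ gives $v_i(g(\alpha))>1$. Since $d<p$, we can choose $c$ so that
$v_i(g(\alpha))\le1$ for all roots. For the wrong roots, $v_i(g(\alpha))\le0$.
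Multiplication by $g$ in the field has determinant $\prod_lg(\alpha_l)$, so
\[
 \det\bigl(\lambda(g^eY^{b+b'})\bigr)_{0\le b,b'<d}
 =\Delta\prod_{l=1}^dg(\alpha_l)^e .
\]
Since $e+2d\le p/(2m)$ and $em+2D<p$, the second property shows that each entry
on the left is divisible by $(X-i)^e$. If $d'$ roots are wrong, taking valuations
gives $ed\le2dD+e(d-d')$. This proves the claim.

There are at most $3m$ pairs $(C,i)$, and $6mD<e$. Hence some root $\alpha$ is
wrong nowhere. If two clauses $C$ and $C'$ share the variable $i$, then both
$\alpha-\beta(C)_i$ and $\alpha-\beta(C')_i$ have positive valuation $v_i$.
This forces $\beta(C)_i=\beta(C')_i$. The assignments $\beta(C)$ therefore
combine into a satisfying assignment of $\Phi$.
\QED

The next lemma uses the following theorem of Ben-Sasson and Sudan~\cite{BS}
(see also Viderman~\cite{Viderman}). Let $t\ge3$, and let ${\cal C}$ be a linear
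code of length $L$ and minimum distance $L'$ with $((L'-1)/L)^t\ge7/8$.
Then the relative Hamming distance of a $t$-dimensional array from
${\cal C}^{\otimes t}$ is at most a constant, depending only on $t$, times the
average relative distance of its axis-parallel hyperplanes from
${\cal C}^{\otimes(t-1)}$.

\begin{lemma}\label{robust}
Fix $0<\delta<1$, and let $p$ be a sufficiently large prime. Let
$V\subseteq\F_p^{\nu}$, with $p\le\nu\le p^3$, be the solution space of a given
homogeneous system that has at most three non-zero coefficients in each row and
column. In polynomial time we can construct a homogeneous system, in these and
further unknowns, with the following properties.
\begin{description}
\item[(i)] It has at most $\nu^{1+\delta}$ non-zero coefficients, and each
unknown occurs in at most $\nu^\delta$ equations.
\item[(ii)] Every vector in $V$ extends to a solution.
\item[(iii)] If an assignment violates $f$ equations, then its restriction to the
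original unknowns differs from a vector in $V$ in at most $\nu^\delta f$ places.
\end{description}
\end{lemma}

\Proof
Fix an integer $t>5/\delta$; implied constants may depend on $t$.
Put $h=\lceil(3\nu)^{1/t}\rceil$, and choose sets
$B\subset\Gamma\subseteq\F_p$ of sizes $h$ and $100th$. Pad the coefficient
matrix with zeros so that its rows and columns are indexed by $B^t$.

By K\"onig's edge-colouring theorem, the matrix is a sum of three products of a
diagonal matrix and a permutation matrix. Every permutation of $B^t$ is a product
of $2t-1$ permutations, each of which changes only one fixed coordinate.
This is the routing theorem of Bene\v{s}~\cite{Benes}, and the factors are found
by repeated edge-colouring. Introduce a table of unknowns for the result of each
factor. The system then becomes $O(1)$ identities of the form
\begin{equation}\label{ident}
 \sum_l\gamma_l(u)\,x_l(\omega_l(u))=0\qquad(u\in B^t)
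\end{equation}
among $O(1)$ tables. Each identity has $O(h)$ terms. The functions $\gamma_l$ are
known, each $x_l$ is one of the tables, and each map $\omega_l$ either is the
identity or sets one coordinate to a constant.

Extend all the $\gamma_l$ and $x_l$ to polynomials of degree less than $h$ in
each variable. The left side of (\ref{ident}) becomes a polynomial $g$.
By successive division, $g$ vanishes on $B^t$ exactly when
\begin{equation}\label{null}
 g(u)=\sum_{i=1}^t g_i(u)\prod_{b\in B}(u_i-b)
\end{equation}
for some polynomials $g_i$ of degree less than $2h$ in each variable.

The unknowns of the new system are the values of all the $x_l$ and $g_i$ on
$\Gamma^t$. It has two kinds of equations. The first kind says that each table
has degree less than $2h$ on each axis-parallel line. The second kind is
(\ref{null}) at each point of $\Gamma^t$. There are $O(\nu h)$ non-zero
coefficients, and each unknown occurs $O(h^2)$ times. This gives (i) and~(ii).

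Suppose that $f$ equations are violated. Let ${\cal C}$ be the Reed--Solomon code
of polynomials of degree less than $2h$ on $\Gamma$. In each table, only $O(f)$
axis-parallel planes fail to lie in ${\cal C}^{\otimes2}$. Apply the quoted
theorem in dimensions $t,t-1,\dots,3$. It shows that we can change $O(h^2f)$
entries so that every table becomes a polynomial of degree less than $2h$ in each
variable. After this change, (\ref{null}) fails at $O(h^4f)$ points.

The difference of the two sides of (\ref{null}) now has degree less than $3h$ in
each variable. So it is either zero, or non-zero on at least half of $\Gamma^t$.
If all these differences are zero, the corrected tables give a vector in $V$.
Otherwise $\nu=O(h^4f)$, and we can use the zero vector of $V$.
Since $h^4=o(\nu^\delta)$, property (iii) follows.
\QED

\begin{theorem}\label{hardthm}
There is an absolute constant $C_0$ such that the following holds for every fixed
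$0<\varepsilon<1/2$. Given the minimal winning and maximal losing coalitions of a
weighted game with $M\le n^{27}$, it is NP-hard to distinguish
$\gap(G)\le C_0$ from $\gap(G)\ge n^{1/2-\varepsilon}$.
Consequently, it is NP-hard to approximate $\opt(G)$ within a factor of
$n^{1/2-\varepsilon}$ on these inputs.
\end{theorem}

\Proof
Let $\Phi$ be as above. By adding unused variables we may assume that $m$ is
large. Fix a small $\delta>0$, and choose a prime $p$ between $1000m^{1/\delta}$
and $3000m^{1/\delta}$.

To (A1) and (A2), add unknowns $\eta_1,\dots,\eta_{p^2}$ that are required to
equal $\eta$. Evaluating a polynomial of degree less than $p$ at all points of
$\F$ can be done by a linear circuit of size $p(\log p)^{O(1)}$, constructed in
polynomial time. The same holds for the transposed map, which computes power
sums~\cite{BCS}. We use the latter circuit for the sums in (A2). We use the
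former to evaluate the quotients by $(X-i)^j$, whose coefficients are new
unknowns. With further unknowns for gates and copies, we obtain a system as in
Lemma~\ref{robust}, with $p^2\le\nu\le p^{2+2\delta}$. Apply that lemma, and call
the result the {\em extended system}.

Now regard its unknowns as real numbers and its coefficients as integers in
$[0,p)$. Let $L$ be a power of two in $[p^3,2p^3)$, and impose the following
constraints.
\begin{description}
\item[(B1)] The left side of each equation of the extended system equals $p$
times a new unknown.
\item[(B2)] $\eta_l=1$ for $1\le l\le p^2$.
\item[(B3)] $\sum_{\beta,w}x^{C,\beta}(t,w)=1$ for all $C$ and $t$.
\item[(B4)] For each table entry $x^{C,\beta}(t,w)$, a new non-negative unknown
equals $L\,x^{C,\beta}(t,w)$.
\end{description}
Give each unknown a chain of copies, one for each occurrence. Evaluate each
constraint on its own copies by a private sequence of copies, doublings and
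additions. This gives a sparse system of size $s$, with
$p^2\le s\le p^{2+6\delta}$.

The sparse system always has a bounded real solution. Indeed, take any 0--1
assignment satisfying (B2) and (B3), and solve for the remaining unknowns.
Theorem~\ref{embed} with $k=1$ therefore gives, in polynomial time, a weighted
game $G$ with $n=O(p^{2+6\delta})$ and $M\le n^{27}$.

If $\Phi$ is satisfiable, extend the solution from Lemma~\ref{algebra} and
represent all residues by integers in $[0,p)$. This gives a bounded integer
solution. By (c1), $\gap(G)\le C_0$.

Suppose that $\Phi$ is unsatisfiable, and take $y$ and $Z$ from (c2).
We show that $y=\Omega(p^{1-14\delta})$, so we may assume $y<p$. Put
\[
 f=\|AZ-yr\|_1=O(yp^{1+3\delta}).
\]
The residuals are integers, so at most $f$ of them are non-zero.

First we bound the number of non-zero table entries of $Z$. By (B3), the sum of
these entries is at most $mpy+O(f)$. An error in the computation of (B4) is
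magnified by a factor of at most $L$, and the result of that computation is at
least $-O(y)$. So the negative table entries have total absolute value
$O(f+mp^2y/L)$. It follows that $O(mpy+f)$ table entries are non-zero.

Next, reduce $Z$ modulo $p$. By Lemma~\ref{robust}(i), a non-zero residual
affects at most $\nu^\delta\le p^{3\delta}$ of the constraints (B1). Hence at
most $p^{3\delta}f$ equations of the extended system are violated.
By Lemma~\ref{robust}(iii), changing at most $p^{6\delta}f$ coordinates produces
a solution of (A1) and (A2) in which every $\eta_l$ equals $\eta$.

Before the change, all but at most $f$ of the $\eta_l$ were equal to $y$, which
is non-zero modulo $p$. If $\eta=0$, we thus have $p^2\le f+p^{6\delta}f$.
If $\eta\ne0$, Lemma~\ref{algebra} applies. In both cases,
\[
 \frac{p^2}{2000m^5}=O(mpy+p^{6\delta}f)=O(yp^{1+9\delta}).
\]
As $m\le p^\delta$, we obtain $y=\Omega(p^{1-14\delta})$.
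By (c2), $\gap(G)\ge n^{1/2-\varepsilon}$ if $\delta$ is small enough and $m$ is
large.

Finally, $\lp(G)$ can be computed in polynomial time. The last statement of the
theorem therefore follows from the first, applied with $\varepsilon/2$.
\QED

\section{Conclusion}

We studied the problem of finding small integer weights for a monotone weighted
game without null players, given its minimal winning and maximal losing
coalitions. For $n^{27}\le M\le2^n$, the linear relaxation underestimates the
least cost by a factor of $\Theta(\sqrt{n\log M})$ in the worst case. Its near
exactness on small games therefore does not persist, and the linear bound of
Kawana and Matsui has the right order when $M$ is unrestricted.

On games with $M\le n^{27}$, rounding achieves the ratio $O(\sqrt{n\log n})$.
No polynomial-time algorithm achieves $n^{1/2-\varepsilon}$ on these games unless
$\mathrm{P}=\mathrm{NP}$.

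We did not try to reduce the exponent $27$, and our results do not determine the
largest gap when $M$ is close to $n$. It also remains open whether a
polynomial-time algorithm can achieve the ratio $o(\sqrt n)$ when $M$ is
polynomial in $n$.

\begin{thebibliography}{99}
\small

\bibitem{AV} N.~Alon and V.~H.~V\~u.
Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable
hypergraphs. {\em J. Combin. Theory Ser. A} 79 (1997), 133--160.

\bibitem{BFLS} L.~Babai, L.~Fortnow, L.~A.~Levin and M.~Szegedy.
Checking computations in polylogarithmic time. {\em Proc. STOC}, 1991.

\bibitem{Benes} V.~E.~Bene\v{s}.
{\em Mathematical Theory of Connecting Networks and Telephone Traffic}.
Academic Press, 1965.

\bibitem{BS} E.~Ben-Sasson and M.~Sudan.
Robust locally testable codes and products of codes.
{\em Random Structures Algorithms} 28 (2006), 387--402.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi.
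{\em Algebraic Complexity Theory}. Springer, 1997.

\bibitem{CNN} M.~Charikar, A.~Newman and A.~Nikolov.
Tight hardness results for minimizing discrepancy. {\em Proc. SODA}, 2011.

\bibitem{FK} J.~Freixas and S.~Kurz.
On minimum integer representations of weighted games.
{\em Math. Social Sci.} 67 (2014), 9--22.

\bibitem{Han} B.~Han.
Prescribing the shortest trade in a simple game. arXiv:2612.39748, 2026.

\bibitem{Hastad94} J.~H{\aa}stad.
On the size of weights for threshold gates.
{\em SIAM J. Discrete Math.} 7 (1994), 484--492.

\bibitem{Hastad25} J.~H{\aa}stad.
Efficiently finding small representations for LTFs. Manuscript, December 2025.

\bibitem{KM} A.~Kawana and T.~Matsui.
Trading transforms of non-weighted simple games and integer weights of weighted
simple games. arXiv:2101.07621, 2021.

\bibitem{Kurz} S.~Kurz.
On minimum sum representations for weighted voting games.
{\em Ann. Oper. Res.} 196 (2012), 361--369. arXiv:1103.1445.

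\bibitem{Muroga} S.~Muroga.
{\em Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{OpenAI} OpenAI.
{\em Ten Advances in Mathematics and Theoretical Computer Science}, chapter on
the closest vector problem, 2026. (Cited from memory, for the idea only.)

\bibitem{PS} U.~N.~Peled and B.~Simeone.
Polynomial-time algorithms for regular set-covering and threshold synthesis.
{\em Discrete Appl. Math.} 12 (1985), 57--69.

\bibitem{Raghavan} P.~Raghavan.
Probabilistic construction of deterministic algorithms: approximating packing
integer programs. {\em J. Comput. System Sci.} 37 (1988), 130--143.

\bibitem{Schechtman} G.~Schechtman.
Random embeddings of Euclidean spaces in sequence spaces.
{\em Israel J. Math.} 40 (1981), 187--192.

\bibitem{Sudan} M.~Sudan.
Decoding of Reed Solomon codes beyond the error-correction bound.
{\em J. Complexity} 13 (1997), 180--193.

\bibitem{Viderman} M.~Viderman.
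A combination of testability and decodability by tensor products.
{\em Random Structures Algorithms} 46 (2015), 572--598.

\end{thebibliography}

\end{document}
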